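\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\rep}{\operatorname{rep}}

\title{On Corrupted Halfspaces, Cheap Covers, and the Exact Noise Threshold Under Adversarial Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which data sets allow a halfspace in fixed dimension to be learned from randomly corrupted labels. For every design, the best possible failure probability is bounded on both sides by powers of a combinatorial covering cost, with constants independent of the number of points. This gives the exact critical noise rate of every sequence of designs and answers a question of Berend, Kontorovich, Reyzin and Robinson.
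\end{abstract}

\section{Introduction and previous work}

In this paper, we study a halfspace that is observed on an arbitrary finite set of points, after each label has been flipped with probability $\eta<1/2$. Berend, Kontorovich, Reyzin and Robinson \cite{BKRR} introduced this model of learning under adversarial design. Their learning theorem \cite[Theorem 12]{BKRR} gives a sufficient condition in dimension one: a threshold can be located to within $\eps$, with confidence $1-\delta$, once about $\log(1/\delta)/(1-2\eta)^2$ points lie within $\eps$ of it on each side. They asked for the corresponding property of the data in the case of halfspaces, with error measured in an $\ell_p$ norm.

We give a condition that is necessary as well as sufficient, in every fixed dimension and for every norm. Roughly speaking, fix a labeling and look at the sets of points on which it disagrees with distant halfspaces. Choose a collection of sets $G$ so that each of these disagreement sets contains one of them, and pay $e^{-\theta|G|}$ for each $G$. Let $\sigma_\theta$ be the least total price, for the worst labeling. Our main result, Theorem~\ref{thm:main}, states that the optimal failure probability $\delta^*$ satisfies
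\[
A^{-1}\sigma_{\theta_+}^{A}\ \le\ \delta^*\ \le\ A\,\sigma_{\theta_-}^{1/A}
\qquad\text{whenever}\qquad
0<\theta_-<(1-2\eta)\log\frac{1-\eta}{\eta}<\theta_+ .
\]
The constant $A$ does not depend on the design or on its size, and the accuracy $\eps$ is the same throughout. In particular, we obtain the exact noise rate at which any given sequence of designs ceases to be learnable. Empirical risk minimization (ERM), the learner used in \cite{BKRR}, does not reach this rate in general.

In Section~\ref{sec:half} we show how cheap covers lead to an estimate of a corrupted halfspace. In Section~\ref{sec:test} we go the other way and extract a cheap cover from a statistical test. Section~\ref{sec:learn} combines the two into the learning theorem.

\subsection{Learning from noisy labels}

For i.i.d.\ data with bounded noise, worst-case rates for halfspaces are known up to constant factors \cite{MN}, and there are refinements in terms of local entropy \cite{ZH}. Optimal rates under Tsybakov noise were obtained recently in \cite{HWX}. These results concern classification error under the least favorable distribution. They do not decide whether the parameter can be learned on a given design.

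Our learner draws on several older ideas. Building estimators from tests goes back to Le Cam \cite{LC} and Birg\'e \cite{Bi}, and we use a penalized likelihood as in \cite{BC}. We must consult the same labels many times, which is the problem of adaptive data analysis \cite{DFHPRR}. We handle it by making each round reproducible in the sense of \cite{ILPS}, using an exponential perturbation as in \cite{KV}.

\subsection{Covers and planted sets}

The price of a cover is the quantity behind the expectation threshold of Kahn and Kalai \cite{KK}. Its fractional version, and the duality with spread measures that we use, are due to Talagrand \cite{Ta}. For families of bounded VC dimension, Shangguan \cite{Sh} showed that the threshold and both expectation thresholds agree up to a constant factor.

The closest statistical work that we know of is by Lee, Pernice, Rajaraman and Zadik \cite{LPRZ}. They use variants of expectation thresholds to describe the mean squared error of recovering a planted set under one-sided noise. Their thresholds are sharp for weakly dense subgraphs and hold up to a constant factor for general families. Here the noise is two-sided, the loss is measured on the parameter, and the family has no symmetry. The geometry of halfspaces is what allows a sharp answer.

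\section{Corrupted halfspaces}\label{sec:half}

Let $0<\eta<1/2$, and put $q=\eta$, $p=1-q$ and
\[
\beta=\log(p/q),\qquad K=K(\eta)=D(q\|p)=(p-q)\beta ,
\]
where $D(\cdot\|\cdot)$ is the binary relative entropy. A \emph{design} is a list $x_1,\dots,x_n$ of nonzero vectors in $\R^d$, with repetitions allowed. A vector $w$ orthogonal to none of them induces the labeling $h_w=(\sign(w\cdot x_i))_{i\le n}$. Let $H\subseteq\{\pm1\}^n$ be the set of these labelings.

For any two labelings, $\Delta(f,g)\subseteq[n]$ is the set on which they differ, and $\rho(f,g)=|\Delta(f,g)|$. We write $f^G$ for $f$ with its signs reversed on $G$. Since $H$ has VC dimension at most $d$, Sauer's lemma \cite{Sa} gives
\begin{equation}\label{sauer}
|\{\Delta(f,g)\cap S: g\in H\}|\le(|S|+1)^d,\qquad f\in\{\pm1\}^n,\ S\subseteq[n].
\end{equation}

Under $\P_c$, the observation $y$ is obtained from $c$ by flipping each sign independently with probability $q$. Given a reference labeling $z$, the likelihood ratio of $\P_{z^F}$ to $\P_z$ is
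\[
\Lambda_F=\prod_{i\in F}(q/p)^{y_iz_i}.
\]
The logarithm of each factor is $\pm\beta$. Under $\P_c$ it has mean $K$ if $i\in\Delta(z,c)$ and mean $-K$ otherwise. In the latter case the factor itself has mean $1$.

Throughout the paper, constants may depend on $d$, $\eta$ and the exponents $\theta$, but on nothing else. This includes the constants implied by $O(\cdot)$.

\begin{theorem}\label{thm:find}
Let $0<\theta<K$. There is a constant $A$ with the following property. Suppose that $\sigma>0$ and that each $h\in H$ is assigned a family $\G_h$ of subsets of $[n]$ with $\sum_{G\in\G_h}e^{-\theta|G|}\le\sigma$. Then there is a randomized estimator $\hat h=\hat h(y)\in H$ such that, for every $c\in H$,
\[
\P_c\bigl(\Delta(\hat h,c)\text{ contains a member of }\G_{\hat h}\bigr)\le A\sigma^{1/A}.
\]
\end{theorem}

The difficulty is that a search through many candidates may stop at a place where the noise happens to hide a member of $\G_h$. A direct union bound over such places would depend on $n$. We therefore approach the answer in rounds, each of which will have an outcome that, with high probability, does not depend on the noise. We begin with a geometric lemma.

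\subsection{Minimal halfspaces}

Given $f\in\{\pm1\}^n$, call $g\in H$ \emph{$f$-minimal} if no $g'\in H$ satisfies $\Delta(f,g')\subsetneq\Delta(f,g)$. The following is a form of the known bound on optimal solutions with few violated constraints \cite{Cl,Ma}, proved by the sampling method of \cite{CS}.

\begin{lemma}\label{lem:min}
For every integer $k\ge0$, at most $e(k+1)^d$ of the $f$-minimal labelings satisfy $\rho(f,g)\le k$.
\end{lemma}
\begin{proof}
For such a $g$, let $I_g=[n]\setminus\Delta(f,g)$, and let $u_g$ be the vector of least Euclidean norm with $f_i\,u\cdot x_i\ge1$ for all $i\in I_g$. By the optimality conditions and Carath\'eodory's theorem for cones, $u_g$ remains optimal when only the constraints in some $B_g\subseteq I_g$ with $|B_g|\le d$ are kept. Hence it is the optimum for every constraint set $R$ with $B_g\subseteq R\subseteq I_g$.

Every small generic perturbation of $u_g$ induces a labeling that agrees with $f$ on $I_g$, and by minimality this labeling is $g$. Thus the vectors $u_g$ are distinct, and the events $\{B_g\subseteq R\subseteq I_g\}$ are disjoint. If $R$ contains each index independently with probability $1/(k+1)$, each event has probability at least $(k+1)^{-d}/e$.
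\end{proof}

Put $\kappa=(K-\theta)/4$. Let $\nu_f(g)=e^{-1}(\rho(f,g)+2)^{-d-2}$ if $g$ is $f$-minimal, and $\nu_f(g)=0$ otherwise. By the lemma, $\nu_f$ has total mass at most $1$.

If $z,c\in H$ and $G\subseteq\Delta(z,c)$, we may choose a $z^G$-minimal $g$ with $\Delta(z^G,g)\subseteq\Delta(z^G,c)$. For a constant $A_0$, this $g$ satisfies
\begin{equation}\label{complete}
G\subseteq\Delta(z,g)\subseteq\Delta(z,c),\qquad \nu_{z^G}(g)\ge e^{-\kappa\rho(z,g)}/A_0 .
\end{equation}

\subsection{Stable labelings}

Fix the true labeling $c$. A \emph{kernel} is a nonnegative matrix $Q$ on $H\times H$ with row sums at most $1$. We say that $z\in H$ is \emph{$(Q,\gamma,k)$-stable} if
\[
\log Q(z,g)+K\bigl(\rho(z,c)-\rho(g,c)\bigr)-\gamma\rho(z,g)\le k\qquad\text{for all }g\in H .
\]
Informally, no move proposed by $Q$ gains much more likelihood than it costs to describe.

We now set up one round. Its parameters are a kernel $Q$, a number $k$ larger than a suitable constant, and numbers $\gamma$ and $\gamma'=\gamma+k^{-0.1}$, both in $[\kappa,2\kappa]$. Put $s=3k^{1.1}$ and $M=e(s+1)^{2d}$.

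Given a starting point $z\in H$, identify each $g\in H$ with the set $\Delta(z,g)$. Let $\F$ be the family of these sets and $\F_s$ the subfamily of those of size at most $s$. For $S\subseteq[n]$ define
\[
\N(S)=\{F\in\F_s:\ \text{no }F'\in\F\text{ satisfies }F\cap S\subseteq F'\subsetneq F\}.
\]
This family contains $\emptyset$. If $F\in\N(S)$, then $z^F$ is $z^{F\cap S}$-minimal. So (\ref{sauer}) and Lemma~\ref{lem:min} give
\begin{equation}\label{nsize}
|\N(S)|\le e(|S|+1)^d(s+1)^d .
\end{equation}

Consider the Markov chain on $\F$ that, from $F$, makes one of three equally likely moves: to $\emptyset$, according to $Q$ (with any missing mass sent to $\emptyset$), or to a uniform element of $\N(F)$. Let $\pi$ be its stationary distribution. Then
\begin{equation}\label{stat}
\pi(\emptyset)\ge\frac13,\qquad
\pi(F')\ge\frac13\,\pi(F)Q(F,F'),\qquad
\sum_{F\in\F_s:\,F'\in\N(F)}\pi(F)\le3M\pi(F').
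\end{equation}
Call $F\in\F_s$ \emph{heavy} if $\pi(F)\ge e^{-\beta s}/3$. The union $V$ of the heavy sets has at most $3se^{\beta s}$ elements. With $\mathcal T=\{F\cap V:F\in\F\}$, define
\[
Q^+(z,\cdot)=\frac12\,\pi+\frac1{2|\mathcal T|}\sum_{G\in\mathcal T}\nu_{z^G}.
\]
Doing this for every $z$ produces a kernel $Q^+$ that depends on neither $c$ nor $y$.

Write $C=\Delta(z,c)$. With $z$ as the reference labeling, the score of $F\in\F$ and its expectation are
\begin{align*}
\Psi(F)&=\log\pi(F)+\log\Lambda_F-\gamma'|F|,\\
\bar\Psi(F)&=\log\pi(F)+K\bigl(|F\cap C|-|F\setminus C|\bigr)-\gamma'|F| .
\end{align*}
Let $g=z^F$ and $g'=z^{F'}$, with $\pi(F)>0$. Since $|F\cap C|-|F\setminus C|=\rho(z,c)-\rho(g,c)$, the triangle inequality and (\ref{stat}) give
\begin{equation}\label{transfer}
\log Q(g,g')+K\bigl(\rho(g,c)-\rho(g',c)\bigr)-\gamma'\rho(g,g')\le\bar\Psi(F')-\bar\Psi(F)+\log3 .
\end{equation}
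Thus near-maximizers of $\bar\Psi$ are stable for $Q$.

Finally, by analogy with a random walk, call $F\in\F_s$ a \emph{record} if $\Psi(F)\ge\Psi(F')$ for every $F'\in\F$ contained in $F$.

\begin{lemma}\label{lem:list}
Suppose that $z$ is $(Q^+,\gamma,k)$-stable, and let $F^*$ maximize $\bar\Psi$ over $\F$.
\begin{enumerate}
\item If $F\in\F\setminus\F_s$, then $\bar\Psi(F)\le-k$.
\item There is a family $\cL\subseteq\F_s$, not depending on $y$, which has size $k^{O(1)}$, contains $F^*$, and on which $\pi>0$, such that the following holds with probability at least $1-2/k$: every record belongs to $\cL$, and $|\Psi-\bar\Psi|\le k^{0.6}$ on $\cL$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\pi\le2Q^+(z,\cdot)$, stability gives $\bar\Psi(F)\le k+\log2-k^{-0.1}|F|$, which proves the first part. As $\bar\Psi(\emptyset)\ge-\log3$, we also get $F^*\in\F_s$ and $\pi(F^*)>0$.

We next show that $C'=C\cap V$ is small, however large $C$ may be. Note that $C'\in\mathcal T$. Take $g$ as in (\ref{complete}) with $G=C'$. Then $\rho(z,c)-\rho(g,c)=\rho(z,g)\ge|C'|$, and stability yields
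\[
(K-3\kappa)\rho(z,g)\le k+\log(2A_0)+d\log(|V|+1)=O(s).
\]
Hence $|C'|=O(s)$, and $|\N(C')|\le k^{O(1)}$ by (\ref{nsize}).

Every record is heavy, because $\Psi(\emptyset)\ge-\log3$ and $\log\Lambda_F\le\beta s$. For each heavy $F$, choose an inclusion-minimal $F^\circ\in\F$ with $F\cap C'\subseteq F^\circ\subseteq F$. Then $F^\circ\in\N(C')\cap\N(F)$. Put $\omega(F)=\pi(F)/\pi(F^\circ)$. By (\ref{stat}),
\[
\sum_{F\text{ heavy}}\omega(F)\le\Omega:=3M|\N(C')|=k^{O(1)}.
\]
A record satisfies
\begin{equation}\label{record}
\omega(F)\,\Lambda_{F\setminus F^\circ}\,e^{-\kappa|F\setminus F^\circ|}\ge1 .
\end{equation}
Since $F\subseteq V$, the set $F\setminus F^\circ$ is disjoint from $C$, and so $\E_c\Lambda_{F\setminus F^\circ}=1$. Let $l=\kappa^{-1}\log(k\Omega)$. By Markov's inequality and a union bound, the probability that some record has $|F\setminus F^\circ|>l$ is at most $\Omega e^{-\kappa l}=1/k$. Any other record has $\omega(F)\ge e^{-\beta l}$, by (\ref{record}).

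Let $\cL$ consist of $F^*$ and the heavy sets with $\omega(F)\ge e^{-\beta l}$. Its size is at most $1+\Omega e^{\beta l}=k^{O(1)}$. For each member, Hoeffding's inequality bounds the probability that $|\Psi-\bar\Psi|>k^{0.6}$ by $2\exp(-k^{0.1}/(6\beta^2))$. A second union bound finishes the proof.
\end{proof}

The next lemma halves $k$ in such a way that the same labels can be used again.

\begin{lemma}\label{lem:half}
There is a rule $\hat z(z,y,\xi)\in H$, where $\xi$ is auxiliary randomness independent of $y$, with the following property. If $z$ is $(Q^+,\gamma,k)$-stable, then there is a labeling $z'=z'(z,c,\xi)$, not depending on $y$, such that with probability at least $1-3k^{-0.05}$ we have $\hat z=z'$ and $z'$ is $(Q,\gamma',k/2)$-stable.
\end{lemma}
\begin{proof}
Let $\xi$ consist of a set $R$, which contains each index independently with probability $k^{-0.9}$, and of independent exponential variables $U_T$, $T\subseteq[n]$, of mean $k^{0.65}$. Put
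\[
\zeta(T)=\min(U_T,k^{0.7})-2k^{0.7}|T| .
\]
Let $\rep(T)$ be a smallest $F\in\F_s$ with $F\cap R=T$, when there is one. All ties are broken by a fixed order. Let
\[
\hat F\ \text{ maximize }\ \Psi(F)+\zeta(F\cap R)\ \text{ over }\F_s,\qquad
\tilde F\ \text{ maximize }\ \bar\Psi(F)+\zeta(F\cap R)\ \text{ over }\cL .
\]
We take $\hat z$ and $z'$ to be the labelings identified with $\rep(\hat F\cap R)$ and $\rep(\tilde F\cap R)$.

We first show that they coincide. Condition on $R$. For each $T$ of the form $F\cap R$ with $F\in\cL$, put
\[
a_T=\max\{\bar\Psi(F):F\in\cL,\ F\cap R=T\}-2k^{0.7}|T| .
\]
For every real $b$ we have $\P(U_T>b+2k^{0.6})\ge\exp(-2k^{-0.05})\,\P(U_T>b)$. Apply this conditionally on the other variables, and sum over $T$. It follows that, with probability at least $1-2k^{-0.05}$, the largest of the numbers $a_T+U_T$ exceeds all the others by more than $2k^{0.6}$. Also, with probability at least $1-1/k$, none of these $k^{O(1)}$ variables $U_T$ exceeds $k^{0.7}$.

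The function $\zeta$ decreases as its argument grows under inclusion, so $\hat F$ is a record. On the event of Lemma~\ref{lem:list} it therefore lies in $\cL$, and its value of $\bar\Psi(F)+\zeta(F\cap R)$ is within $2k^{0.6}$ of that of $\tilde F$. The gap just established forces $\hat F\cap R=\tilde F\cap R$, so $\hat z=z'$.

It remains to prove stability. By Chernoff's bound, (\ref{nsize}) and a union bound, both of the following hold with probability at least $1-1/k$:
\begin{enumerate}
\item $|F^*\cap R|\le6k^{0.2}$.
\item $R$ meets $F\triangle F'$ whenever $F\in\cL$, $F'\in\N(F)$ and $|F\triangle F'|>k^{0.95}$.
\end{enumerate}
The first gives $\bar\Psi(\tilde F)\ge\bar\Psi(F^*)-13k^{0.9}$. Now let $F'=\rep(\tilde F\cap R)$. Any set between $F'\cap\tilde F$ and $F'$ has the same intersection with $R$ as $F'$, so the minimality of $F'$ gives $F'\in\N(\tilde F)$. Hence $|F'\triangle\tilde F|\le k^{0.95}$ by the second property, and $\pi(F')\ge\pi(\tilde F)/(3M)$ by (\ref{stat}). Therefore
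\[
\bar\Psi(F')\ge\bar\Psi(F^*)-O(k^{0.95}),
\]
and (\ref{transfer}) shows that $z'$ is $(Q,\gamma',k/2)$-stable. The total failure probability is at most $2k^{-0.05}+4/k\le3k^{-0.05}$.
\end{proof}

The last round need not be reproducible, and can therefore go much further.

\begin{lemma}\label{lem:last}
There is a constant $A_1$ such that, if $z$ is $(Q^+,\gamma,k)$-stable and $\hat F$ maximizes $\Psi$ over $\F_s$, then $z^{\hat F}$ is $(Q,3\kappa,A_1\log k)$-stable with probability at least $1-3/k$.
\end{lemma}
\begin{proof}
The set $\hat F$ is a record. On the event of Lemma~\ref{lem:list}, it lies in $\cL$ and satisfies $\bar\Psi(\hat F)\ge-\log3-k^{0.6}>-k$.

Let $b>0$, and consider any $F\in\cL$ with $\bar\Psi(F)>-k$ for which $z^F$ is not $(Q,3\kappa,b+\log3)$-stable. By (\ref{transfer}) and $\gamma'\le2\kappa$, there is an $F'\in\F$, not depending on $y$, with
\[
\bar\Psi(F')-\bar\Psi(F)>b+\kappa t,\qquad t=|F\triangle F'|\ge1 .
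\]
The first part of Lemma~\ref{lem:list} shows that $F'\in\F_s$. By Hoeffding's inequality,
\[
\P_c(\hat F=F)\le\P_c\bigl(\Psi(F)\ge\Psi(F')\bigr)\le\exp\Bigl(-\frac{(b+\kappa t)^2}{2\beta^2t}\Bigr)\le e^{-2\kappa b/\beta^2}.
\]
Take $b=\beta^2\log(k|\cL|)/(2\kappa)=O(\log k)$ and sum over $F$.
\end{proof}

We can now put the rounds together.

\begin{proof}[Proof of Theorem~\ref{thm:find}]
Define a kernel by
\[
Q_0(h,\cdot)=\frac1\sigma\sum_{G\in\G_h}e^{-\theta|G|}\,\nu_{h^G}.
\]
Suppose that $\Delta(h,c)$ contains some $G\in\G_h$. Take $g$ as in (\ref{complete}) with $z=h$, and put $t=\rho(h,g)\ge|G|$. Since $K=\theta+4\kappa$,
\[
\log Q_0(h,g)+Kt-3\kappa t\ge\log\frac1{A_0\sigma}.
\]
Define $k_0$ by $k_0^{A_1}=1/(2A_0\sigma)$. Then such an $h$ is not $(Q_0,3\kappa,A_1\log k_0)$-stable, so it suffices to output a labeling that is. By increasing $A$, we may assume that $k_0$ exceeds any given constant.

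Put $k_j=2^jk_0$ and $\gamma_j=\kappa+\sum_{i\ge j}k_i^{-0.1}\le2\kappa$. Round $j$ uses the parameters
\[
(Q,k,\gamma,\gamma')=(Q_j,k_j,\gamma_{j+1},\gamma_j),
\]
and $Q_{j+1}$ is defined to be the resulting kernel $Q^+$. Choose $J$ with $k_J\ge Kn$, so that every labeling in $H$ is $(Q_{J+1},\gamma_{J+1},k_J)$-stable. Starting from a fixed $z_J\in H$, the estimator applies the rule of Lemma~\ref{lem:half} in rounds $J,J-1,\dots,1$, with independent $\xi_J,\dots,\xi_1$. In round $0$ it applies Lemma~\ref{lem:last}.

For the analysis, consider the ideal sequence $z_{j-1}=z'(z_j,c,\xi_j)$, continued for as long as $z_j$ is $(Q_{j+1},\gamma_{j+1},k_j)$-stable. Each $z_j$ is determined by $c$ and $\xi_J,\dots,\xi_{j+1}$. It is therefore independent of $(y,\xi_j)$, and the lemmas apply conditionally on it. The probability that the conclusion of the relevant lemma fails at some point of the ideal sequence is at most
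\[
\frac3{k_0}+\sum_{j\ge1}3k_j^{-0.05}=O(k_0^{-0.05})=O(\sigma^{0.05/A_1}).
\]
If there is no such failure, then by induction the estimator follows the ideal sequence, and its output has the required stability.
\end{proof}

\section{Tests and covers}\label{sec:test}

A family $\G$ \emph{covers} a family $\F$ if every member of $\F$ contains a member of $\G$. Define
\[
\cost_\theta(\F)=\min\Bigl\{\sum_{G\in\G}e^{-\theta|G|}:\ \G\text{ covers }\F\Bigr\}.
\]
This quantity is monotone and subadditive in $\F$. It is at most $1$, since $\{\emptyset\}$ covers every family.

In this section we fix $h\in H$ as the reference labeling, and a nonempty family $\F\subseteq\{\Delta(h,g):g\in H\}$. We abbreviate $\P_{h^F}$ to $\P_F$. Our goal is to show that even a weak test of $h$ against $\F$ yields a cheap cover.

\begin{theorem}\label{thm:test}
Let $\theta>K$. There is a constant $A$ with the following property. If $\delta>0$ and $\varphi:\{\pm1\}^n\to[0,1]$ satisfies $\E_\emptyset\varphi\ge2^{-d}$ and $\E_F\varphi\le\delta$ for all $F\in\F$, then $\cost_\theta(\F)\le A\delta^{1/A}$.
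\end{theorem}

We first treat tests that rarely reject $h$. The proof is a truncated form of the second moment argument based on overlapping pairs; see \cite{ABDL}.

\begin{lemma}\label{lem:second}
Let $\theta>K$. If an event $\cR$ satisfies $\P_\emptyset(\cR)\le\alpha$ and $\P_F(\cR)\ge3/4$ for all $F\in\F$, then $\cost_\theta(\F)=O(\sqrt\alpha)$.
\end{lemma}

In the proof we use the net theorem of Haussler and Welzl \cite{HW}. Given a probability measure on a finite set, a family of ranges of VC dimension at most $m\ge1$, and $r\ge1$, it provides a set of $O(mr\log(2mr))$ points that meets every range of measure at least $1/r$.

\begin{proof}
Fix $K<\theta_1<\theta_2<\theta$. Let $v\in(0,1]$ be the minimum of $\sum_Ga_Ge^{-\theta_2|G|}$ over weights $a_G\ge0$ with $\sum_{G\subseteq F}a_G\ge1$ for all $F\in\F$. We will show that $v=O(\sqrt\alpha)$ and then that $\cost_\theta(\F)=O(v)$.

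By linear programming duality there is a measure $\mu$ on $\F$, of total mass $v$, with
\[
\mu^\uparrow(G):=\mu\{F:F\supseteq G\}\le e^{-\theta_2|G|}\qquad\text{for all }G .
\]
Together with (\ref{sauer}), this gives
\begin{equation}\label{spread}
\mu\{F:|F\cap S|\ge b\}\le(|S|+1)^de^{-\theta_2b}\qquad\text{for all }S\text{ and }b .
\end{equation}
Number the coordinates so that $\mu^\uparrow(\{i\})$ is nonincreasing in $i$. Applying (\ref{spread}) with $S=[i]$ and $b=(d+1)\log(i+1)/\theta_2$, we get
\[
i\,\mu^\uparrow(\{i\})\le\sum_F\mu(F)\,|F\cap[i]|\le b+1 .
\]
In particular, $\mu^\uparrow(\{i\})=O(i^{-1/2})$.

For $j\ge0$, let $S_j=\{i\in[n]:i\le2^j\}$ and $b_j=\theta_2^{-1}\log\bigl(2^{j+2}(2^j+1)^d/v\bigr)$. Call $F$ \emph{regular} if $|F\cap S_j|<b_j$ for all $j$. By (\ref{spread}), the regular sets have mass at least $v/2$. For a regular $F$, put
\[
X_F=\sum_{F'}\mu(F')\Lambda_{F\cap F'}\le\sum_G\mu^\uparrow(G)\Lambda_G ,
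\]
where $G$ runs over the distinct intersections $F\cap F'$.

Let $j(G)$ be the least $j$ with $G\subseteq S_j$. By (\ref{sauer}), at most $(b_j+1)^d$ of these intersections have $j(G)=j$. For each of them, $\mu^\uparrow(G)$ is both $O(2^{-j/2})$ and at most $e^{-\theta_2|G|}$. Taking a weighted geometric mean,
\[
\mu^\uparrow(G)=O\bigl(2^{-\lambda j}e^{-\theta_1|G|}\bigr),\qquad\lambda=(1-\theta_1/\theta_2)/2 .
\]
Under $\P_F$, the logarithm of each factor of $\Lambda_G$ has mean $K<\theta_1$. Hence there is a constant $\tau\in(0,1)$ with $\E_F\Lambda_G^\tau\le e^{\tau\theta_1|G|}$. Since $x\mapsto x^\tau$ is subadditive,
\[
\E_FX_F^\tau=O\Bigl(\sum_{j\ge0}(b_j+1)^d\,2^{-\tau\lambda j}\Bigr)=O\bigl(\log^d(2/v)\bigr).
\]
By Markov's inequality, there is a constant $B$ with $\P_F(X_F>B/v)\le1/4$.

Now let
\[
Z=\sum_{F\text{ regular}}\mu(F)\,\Lambda_F\,\one_{\{X_F\le B/v\}}.
\]
Then $\E_\emptyset[Z\one_{\cR}]\ge(v/2)(3/4-1/4)=v/4$. On the other hand, $X_F$ depends only on the labels in $F$, and under $\P_F$ the factors outside $F$ have mean $1$. Bounding one copy of $Z$ by $\sum_{F'}\mu(F')\Lambda_{F'}$, we obtain
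\[
\E_\emptyset Z^2\le\sum_{F\text{ regular}}\mu(F)\,\E_F\bigl[X_F\one_{\{X_F\le B/v\}}\bigr]\le B .
\]
The Cauchy--Schwarz inequality gives $v\le4\sqrt{B\alpha}$.

Finally we round the optimal weights $a_G$. Let $Y_j=\sum_{|G|=j}a_G$, so that $Y_j\le e^{\theta_2j}$. Every $F\in\F$ has some $j\ge0$ for which its $j$-element subsets carry weight at least $(j+2)^{-2}$.

Regard the $j$-element sets as points, and the families $\{G:G\subseteq F\}$, $F\in\F$, as ranges. If $m$ points are shattered, then $2^m\le(mj+1)^d$ by (\ref{sauer}), so $m=O(j+1)$. For each $j$ with $r=(j+2)^2Y_j\ge1$, apply the net theorem to the measure $a_G/Y_j$. It gives $O((j+1)^4Y_j)$ sets of size $j$. Taken over all $j$, these sets cover $\F$, at a cost of
\[
O\Bigl(\sum_j(j+1)^4Y_je^{-\theta j}\Bigr)=O\Bigl(\sum_jY_je^{-\theta_2j}\Bigr)=O(v).\qedhere
\]
\end{proof}

To pass to weak tests we use reverse hypercontractivity \cite{MOS}, which serves a similar purpose in the strong converses of \cite{LHV}. We include a proof of the case we need.

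\begin{lemma}\label{lem:rev}
Let $(Y_i,Y_i')$, $i\le n$, be i.i.d.\ pairs of signs that take each of the four possible values with probability at least $m>0$. There is an $a\ge2$, depending only on $m$, such that
\[
\E[f(Y)^ag(Y')^a]\ge\bigl(\E f(Y)\,\E g(Y')\bigr)^a\qquad\text{for all }f,g\ge0 .
\]
\end{lemma}
\begin{proof}
Integrating out one pair at a time reduces the claim to $n=1$. By scaling, let $f$ take the values $1,1-x$ and $g$ the values $1,1-x'$, with $x,x'\in[0,1]$. Put $L=m^{-1}\log(1/m)$. The left side is at least $m$ and the right side is at most $e^{-am(x+x')}$, so we may assume $x+x'\le L/a$.

Let $X=f(Y)g(Y')$. For $a\ge2L$, Taylor's theorem gives
\[
\E X^a\ge(\E X)^a+\tfrac12a(a-1)e^{-2L}\operatorname{Var}X ,
\]
and $\operatorname{Var}X\ge m^2xx'$. Also $|\E X-\E f\,\E g|\le xx'$, so $(\E f\,\E g)^a\le(\E X)^a+axx'$. The claim follows once $(a-1)e^{-2L}m^2\ge2$.
\end{proof}

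\begin{proof}[Proof of Theorem~\ref{thm:test}]
Choose $0<\eta'<\eta$ with $K(\eta')<\theta$. Generate $y$ in two steps: corrupt the true labeling at rate $\eta'$ to get $y'$, and then corrupt $y'$ at rate $(\eta-\eta')/(1-2\eta')$. The set
\[
\cR=\{y':\E[\varphi(y)\mid y']\le4\delta\}
\]
does not depend on the true labeling. By Markov's inequality, $\P_F(y'\in\cR)\ge3/4$ for all $F\in\F$. Under $\P_\emptyset$, Lemma~\ref{lem:rev} applies to the pairs $(h_iy_i,h_iy_i')$, and gives
\[
4\delta\ge\E_\emptyset[\varphi(y)^a\one_{\cR}(y')]\ge\bigl(2^{-d}\,\P_\emptyset(y'\in\cR)\bigr)^a .
\]
Now apply Lemma~\ref{lem:second} at the noise rate $\eta'$, with $\alpha=2^d(4\delta)^{1/a}$.
\end{proof}

\section{Consequences for learning under adversarial design}\label{sec:learn}

A learning problem consists of a design, a norm $\|\cdot\|$ on $\R^d$, an accuracy $\eps>0$, and a nonempty set $W\subseteq\R^d$ of possible targets, none orthogonal to a design point. For example, $W$ may be the set of all such unit vectors, or any subset of it. The learner knows these objects and $\eta$. It sees $y\sim\P_{h_w}$ for an unknown $w\in W$ and outputs a vector $\hat w$, possibly using randomness. Let
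\[
\delta^*=\inf_{\text{learners}}\ \sup_{w\in W}\ \P_{h_w}(\|\hat w-w\|>\eps).
\]
In the terminology of \cite{BKRR}, the problem is $(\eps,\delta)$-learnable for every $\delta>\delta^*$ and for no $\delta<\delta^*$.

For $h\in H$ and a guess $u\in\R^d$, consider the disagreements between $h$ and the targets for which this guess is wrong:
\[
\F(h,u)=\{\Delta(h,h_w):w\in W,\ \|w-u\|>\eps\}.
\]
The \emph{covering cost} of the problem is
\[
\sigma_\theta=\max_{h\in H}\ \min_{u\in\R^d}\ \cost_\theta\bigl(\F(h,u)\bigr).
\]
It is nonincreasing in $\theta$, and its definition does not involve the noise. Our proofs use only that $w\mapsto h_w$ maps $W$ into $H$. They therefore apply to other parametrizations too, such as that of an interval by its endpoints.

\subsection{Warm-up: thresholds and polygons}\label{sec:warm}

Thresholds on the line correspond to points $(x,1)$ and targets $(1,-a)$, with the Euclidean norm. Let $W$ consist of the thresholds that have at least $m$ points within $\eps$ on each side, as in \cite[Theorem 12]{BKRR}. If $h$ is induced by a threshold, take that threshold as the guess. Then $\F(h,u)$ is a union of two chains of sets of size at least $m$. If $h$ has the opposite orientation, every disagreement set contains the first $m$ or the last $m$ points. In both cases two sets form a cover, and $\sigma_\theta\le2e^{-\theta m}$.

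In higher dimension, counting the points between distant targets is no longer enough. Take the $N$ vertices of a convex polygon, each repeated $m$ times, with $d=3$. Let $W=\{w_0,\dots,w_N\}$, where $w_0$ labels every vertex positive and $w_j$ labels only the $j$th vertex negative. Let $2\eps$ be smaller than all distances between targets. The $N$ blocks of repeated points always form a cover, and at $h=h_{w_0}$ at least $N-1$ disjoint blocks must be covered. Hence
\begin{equation}\label{polygon}
\min\{1,(N-1)e^{-\theta m}\}\le\sigma_\theta\le Ne^{-\theta m}.
\end{equation}

\subsection{Learning halfspaces under adversarial design}

\begin{theorem}\label{thm:main}
Let $0<\theta_-<K(\eta)<\theta_+$. There is a constant $A=A(d,\eta,\theta_-,\theta_+)$ such that every learning problem in $\R^d$ satisfies
\[
A^{-1}\sigma_{\theta_+}^{A}\ \le\ \delta^*\ \le\ A\,\sigma_{\theta_-}^{1/A}.
\]
\end{theorem}

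For the lower bound we use the partition theorem of Yao and Yao \cite{YY}; see also \cite{Le}. For a probability measure on $\R^d$ with a continuous positive density, it provides a point $u$ and $2^d$ cones with apex $u$, each of measure $2^{-d}$, such that every closed halfspace containing $u$ contains one of the cones.

\begin{proof}
We begin with the upper bound. For each $h\in H$, choose a guess $u_h$ and a cover $\G_h$ of $\F(h,u_h)$ with $\sum_{G\in\G_h}e^{-\theta_-|G|}\le\sigma_{\theta_-}$. Run the estimator of Theorem~\ref{thm:find} and output $u_{\hat h}$. If $\|u_{\hat h}-w\|>\eps$, then $\Delta(\hat h,h_w)$ contains a member of $\G_{\hat h}$. This gives the bound. (If $\sigma_{\theta_-}=0$, apply that theorem with arbitrarily small $\sigma$.)

For the lower bound, let $\delta>\delta^*$ and $\eps'>\eps$. Take a learner whose worst failure probability is less than $\delta$, and add a sufficiently small independent Gaussian vector to its output. The resulting $\hat w$ satisfies $\P_{h_w}(\|\hat w-w\|>\eps')\le\delta$ for all $w\in W$. Moreover, it has a continuous positive density under every $\P_h$.

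Fix $h\in H$. Apply the partition theorem to the law of $\hat w$ under $\P_h$, obtaining a point $u$ and cones $\Gamma_1,\dots,\Gamma_{2^d}$. If $\|w-u\|>\eps'$, the closed $\eps'$-ball about $w$ misses a closed halfspace containing $u$, and so it misses some $\Gamma_j$. Let $\F_j$ consist of the sets $\Delta(h,h_w)$ for those $w\in W$ whose ball misses $\Gamma_j$. When $\F_j$ is nonempty, the function
\[
\varphi_j(y)=\P(\hat w\in\Gamma_j\mid y)
\]
satisfies the hypotheses of Theorem~\ref{thm:test} for $\F_j$. Summing over $j$, we find a constant $A'$ such that
\begin{equation}\label{almost}
\cost_{\theta_+}\bigl\{\Delta(h,h_w):w\in W,\ \|w-u\|>\eps'\bigr\}\le A'\delta^{1/A'}.
\end{equation}

It remains to replace $\eps'$ by $\eps$. There are finitely many families of subsets of $[n]$, so along some sequence $\eps'\downarrow\eps$ the family in (\ref{almost}) is a fixed family $\F$. Let $W_0=\{w\in W:\Delta(h,h_w)\notin\F\}$. Along this sequence, $u=u(\eps')$ is within $\eps'$ of all of $W_0$. If $W_0$ is nonempty, these points have a limit point $u_0$, which is within $\eps$ of all of $W_0$. If $W_0$ is empty, let $u_0$ be arbitrary. In both cases $\F(h,u_0)\subseteq\F$.

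As $h$ was arbitrary, $\sigma_{\theta_+}\le A'\delta^{1/A'}$. Letting $\delta\downarrow\delta^*$ completes the proof.
\end{proof}

The function $K(\eta)$ decreases continuously from $\infty$ to $0$ on $(0,1/2)$, so the theorem locates the critical noise rate exactly.

\begin{corollary}\label{cor:sharp}
Consider any sequence of learning problems in a fixed dimension, and let
\[
\theta^*=\inf\{\theta>0:\sigma_\theta\to0\}\in[0,\infty].
\]
If $K(\eta)>\theta^*$, then $\delta^*\to0$. If $K(\eta)<\theta^*$, then $\delta^*\not\to0$.
\end{corollary}
\begin{proof}
Take $\theta_-$ in the first case, and $\theta_+$ in the second, strictly between $\theta^*$ and $K(\eta)$.
\end{proof}

We can also state a sufficient condition of the same form as \cite[Theorem 12]{BKRR}. For $d=2$, as there, it does not involve $n$.

\begin{corollary}\label{cor:sep}
Let $d\ge2$, $0<\theta<K$ and $0<\delta<1$. Suppose that $\rho(h_u,h_w)\ge m$ whenever $w\in W$ and $u$ is a unit vector, orthogonal to no design point, with $\|u-w\|>\eps$. There is a constant $A$ such that the problem is $(\eps,\delta)$-learnable provided that
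\[
m\ge\Bigl\lfloor\frac{d-1}2\Bigr\rfloor\frac{\log n}{\theta}+A\log\frac2\delta .
\]
\end{corollary}
\begin{proof}
Let $r=\lfloor(d-1)/2\rfloor$. Given $h\in H$, take a unit vector $u$ that induces it. The sets $\Delta(h,g)$, $g\in H$, are cut off by halfspaces from the points $x_i/(u\cdot x_i)$, which lie in an affine space of dimension $d-1$. These cuts are strict, so they survive a small perturbation to general position.

By the theorem of Clarkson and Shor \cite{CS}, halfspaces cut off $O(n^r(k+1)^{d-1-r})$ subsets of size at most $k$ from $n$ such points. Cover $\F(h,u)$ by itself. For $\theta<\theta_-<K$, this gives
\[
\sigma_{\theta_-}=O\Bigl(n^r\sum_{k\ge m}(k+1)^de^{-\theta_-k}\Bigr)=O(n^re^{-\theta m}),
\]
and the result follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Relationship to ERM and phantom intervals}

Return to the polygon of Section~\ref{sec:warm}, and let $m\sim b\log N$ with $b>0$ fixed and $N\to\infty$. By (\ref{polygon}) and Corollary~\ref{cor:sharp}, we have $\delta^*\to0$ if $b>1/D(q\|p)$, but not if $b<1/D(q\|p)$.

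ERM needs more. A given block has a strict majority of its labels flipped with probability $e^{-(D(1/2\|p)+o(1))m}$. So if $b<1/D(1/2\|p)$, some block does with probability tending to $1$, and ERM then rejects the target $w_0$. Since $D(1/2\|p)<D(q\|p)$, the learner in Theorem~\ref{thm:main} cannot be replaced by ERM.

The same two constants bound the cutoff for phantom intervals in \cite[Theorem 7]{BKRR}. There the cutoff is at $1/D(q\|p)$, by the classical estimate for maximal segment scores \cite{KD}. Indeed, a phantom must score at least as much as the true interval $I$, whose score is $(p-q+o(1))|I|$ in probability. A down-biased walk ever climbs to height $t$ with probability $(q/p)^t$. A union bound over the $n$ left endpoints therefore shows that a phantom appears with probability at most $ne^{-(K-o(1))|I|}+o(1)$.

\subsection{Discussion}

Theorem~\ref{thm:find} relies on the geometry of halfspaces through Lemma~\ref{lem:min}, and it fails for general VC classes. For instance, replace $H$ by the class $\{h_{w_1},\dots,h_{w_N}\}$ from the polygon example. Letting $\G_{h_{w_j}}$ consist of the $j$th block gives $\sigma=e^{-\theta m}$. Yet for any $m$, the target cannot be identified once $N$ is large.

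Our results have some limits. Corollary~\ref{cor:sharp} makes no claim when $K(\eta)=\theta^*$. The learner uses the value of $\eta$, and we have not considered its running time. We have also not optimized the constant $A$; for thresholds, the bound of \cite{BKRR} is more explicit in its dependence on $\eta$.

\textbf{Open problem:} Does Corollary~\ref{cor:sharp} have an analogue when the dimension grows with $n$? Every use of (\ref{sauer}) and Lemma~\ref{lem:min} above costs a polynomial of degree about $d$, so a different quantity may be needed.

\end{document}
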